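# Sharp Unweighted Approximation Estimates for Kernel Spaces with $L^p$ Densities via Discrepancy Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case uniform error of approximating $\int K(\cdot,t)\lambda(t)\,d\mu(t)$, $\lambda\in L^p$, by $n$ sections of a bounded, $r$-integrable kernel whose level sets have VC dimension $h$. The upper and lower bounds agree for all $n\ge h\ge2$ and $1\le p<\infty$, up to factors depending only on $p$ and $r$. For such kernels this removes the weight from a theorem of Kon, Raphael and Williams. Applications include unweighted approximation of $f\in\mathcal L^p_s(\mathbb R^d)$ by Gaussians in the full range $s>d/p$, with explicit dependence on $d$.

*Key words and phrases.* Approximation; discrepancy; Gaussian; Sobolev space; VC dimension.

## 1. Introduction

Girosi [8] used the Vapnik–Chervonenkis inequality to approximate $f(x)=\int K(x,t)\lambda(t)\,dt$, $\lambda\in L^1$, uniformly by combinations of $n$ sections $K(\cdot,t_i)$. Kon, Raphael and Williams [15, Theorem 2] extended his estimate to $\lambda\in L^p$. They assume that $|K(x,t)|\le\tau g(t)k(x)$ with $g\in L^q$, $1/p+1/q=1$, and that $K/(gk)$ has VC dimension $h$. For every $\epsilon>0$ they find an $n$-term sum $f_n$ with

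$$\left\|\frac{f-f_n}{k}\right\|_\infty\le4\tau\|g\|_q\|\lambda\|_p\sqrt{\frac{h\ln(2en/h)+\ln4}{n}}+\epsilon.\tag{1}$$

For a nonzero convolution kernel and $p>1$, their hypothesis forces $k$ to be unbounded. In their Gaussian application $k(x)=e^{\pi|x|^2}$, so (1) says little far from the origin.

Later work improved the rate for integrable densities. Gnecco and Sanguineti [9] removed the logarithm by using Rademacher averages. For fixed $h$, Matoušek's discrepancy bound [18], repeated halving [20] and integration over level sets [13] together give $O_h(n^{-1/2-1/(2h)})$. Further gains are known for smooth kernels [21] and positive definite kernels [22]. These estimates are in terms of $\|\lambda\|_1$, and transferring them to $L^p$ by the method of [15] brings the weight back.

We find the optimal estimate without a weight. Suppose, for example, that $K$ is bounded and $\sup_x\int|K(x,t)|\,dt<\infty$. Then the worst-case uniform error has exact order

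$$\Big(\frac hn\Big)^{\frac12+\frac1h\left(\frac1p-\frac12\right)}\quad(1\le p<2),\qquad\qquad\Big(\frac hn\ln\frac{en}h\Big)^{1/p}\quad(2\le p<\infty).$$

Here $h$ is the level dimension of Definition 1, which never exceeds the VC dimension of $K$. For $1<p<2$ the weight disappears, and the rate is better than that in (1) by a power of $n$. At $p=2$ the weight disappears, and the rate in (1) is optimal, logarithm included. For $p>2$ the rate $n^{-1/2}$ cannot be attained without a weight. If the sections $K(x,\cdot)$ are bounded only in $L^r$, the exact order has the additional term $(h/n)^{1-r/q}$.

Under the hypotheses of (1) themselves, we obtain the rate $(h/n)^{1/2+1/(2h)}$ with an absolute constant, and a lower bound that matches it in both $n$ and the level dimension. As explained above, that exponent is known for fixed $h$. The contribution of this paper is the unweighted theory for $p>1$, together with sharpness uniformly in $h$.

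Section 2 collects definitions and the published results that we use. Section 3 proves the main result, Theorem 2, and deduces the sharp form of (1) and an estimate for Bessel potentials. Section 4 treats Gaussians and integrals over boxes.

## 2. VC Background and Definitions

Let $X$ and $T$ be Borel subsets of Euclidean spaces, let $\mu$ be a $\sigma$-finite Borel measure on $T$, and let $K:X\times T\to\mathbb R$ be Borel. Densities and weights are also taken to be Borel. The norm $\|\cdot\|_\infty$ is the supremum over $X$.

Throughout, $n\ge h\ge2$ are integers, $1/p+1/q=1$, and

$$m=\frac nh,\qquad a(\gamma)=\frac12+\frac1h\Big(\frac12-\gamma\Big).$$

The letters $C,c$ denote positive constants. In statements they depend only on their subscripts, which we often omit in proofs. They never depend on $n$ or $h$. For a finite sequence $S$ in $T$, possibly with repetitions, $P_S$ denotes its empirical probability measure.

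**Definition 1.** *The VC dimension of a class of sets is the largest size of a finite set all of whose subsets are traces of the class. The kernel $K$ has level dimension at most $h$ if each of the two classes*

$$L^+_{x,\alpha}=\{t:K(x,t)\ge\alpha\},\qquad L^-_{x,\alpha}=\{t:K(x,t)<-\alpha\}\qquad(x\in X,\ \alpha>0)$$

*has VC dimension at most $h$.*

The VC dimension of $K$ in [8, 15] is that of the sets $\{K(x,\cdot)\ge\alpha\}$ for all real $\alpha$. It is at least the level dimension, so our upper bounds hold under that definition too. If $K\ge0$, the extra thresholds add only the set $T$, and the two dimensions differ by at most one.

As in [2, 13], we pass from sets to kernels through the identity

$$K(x,\cdot)=\int_0^1\big(1_{L^+_{x,\alpha}}-1_{L^-_{x,\alpha}}\big)\,d\alpha\qquad(|K|\le1).\tag{2}$$

**Definition 2.** *An $h$-class is a family $\mathcal A=\{A_y\}$ of subsets of $T$ that is a union of at most four classes of VC dimension at most $h$. We require that $y$ range over a Borel subset of a Euclidean space and that $\{(y,t):t\in A_y\}$ be Borel.*

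The last requirement makes all the suprema below universally measurable [4, Chapter 5].

**Theorem 1** (known results). *Let $\mathcal A$ be an $h$-class and let $P$ be a probability measure on $T$.*

*(a) (Sauer–Shelah; see [19].) A class of VC dimension at most $k$ has at most $\sum_{i\le k}\binom Ni$ traces on $N$ points. Hence $\mathcal A$ has at most $4(eN/h)^h$ traces on $N\ge h$ points.*

*(b) (Haussler [12].) Let $0<\epsilon\le1$. A subfamily of $\mathcal A$ whose distinct members satisfy $P(A\triangle B)>\epsilon$ has size at most $4e(h+1)(2e/\epsilon)^h\le(32/\epsilon)^h$.*

*(c) (Giné–Guillou [7, Proposition 2.1].) Let $|u|\le U$ and $0<\theta\le1$, and let $S$ consist of $N$ independent samples from $P$. Then*

$$\mathbb E\sup_{\substack{A\in\mathcal A\\ P(u^21_A)\le\theta U^2}}|(P_S-P)(u1_A)|\le CU\left(\sqrt{\frac{\theta h\ln(e/\theta)}N}+\frac{h\ln(e/\theta)}N\right).$$

*(d) (Lovett–Meka [17, Theorem 4].) Let $z\in[-1,1]^l$. Let $w_j\in\mathbb R^l$ be finitely many vectors, with thresholds $c_j\ge0$ satisfying $\sum_je^{-c_j^2/16}\le l/16$. Then some $z'\in[-1,1]^l$ has at least $l/2$ coordinates equal to $\pm1$ and satisfies $|\langle z'-z,w_j\rangle|\le c_j\|w_j\|_2$ for all $j$.*

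Part (c) is the cited maximal inequality applied, after symmetrization, to the functions $u1_A$. By (b), their $L^2$ covering numbers at radius $\epsilon U$ are at most $(6/\epsilon)^{2h}$ for every probability measure. In [17] the coordinates in (d) are within an arbitrary $\delta>0$ of $\pm1$, and compactness gives the form stated here.

## 3. Sharp Estimates for $\lambda\in L^p$, $1\le p<\infty$

We replace the integrable envelope $g$ of [15] by a condition on each section separately:

$$|K(x,t)|\le\tau,\qquad\sup_x\int_T|K(x,t)|^r\,d\mu(t)\le\tau^rv.\tag{3}$$

Here $\tau,v>0$, and $r$ is finite with $1\le r\le q$. Then $\|K(x,\cdot)\|_q\le\tau v^{1/q}$, so for $\lambda\in L^p(\mu)$ the function

$$f_\lambda(x)=\int_TK(x,t)\lambda(t)\,d\mu(t)$$

is defined everywhere and bounded.

**Definition 3.** *With $m=n/h$, put*

$$\rho_{p,r}(n,h)=m^{r/q-1}+\begin{cases}m^{-\frac12-\frac1h\left(\frac1p-\frac12\right)},&1\le p<2,\\[1ex]\big(\ln(em)/m\big)^{1/p},&2\le p<\infty.\end{cases}$$

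For $r=1$ the first term is at most the second, which gives the rates in the Introduction.

**Theorem 2.** *Let $1\le p<\infty$, let $r\in[1,q]$ be finite, and let $n\ge h\ge2$.*

*(a) Suppose $K$ satisfies (3) and has level dimension at most $h$. For every $\lambda\in L^p(\mu)$ there are nodes $t_1,\dots,t_n\in T$ and real coefficients $c_1,\dots,c_n$ such that*

$$\Big\|f_\lambda-\sum_{i=1}^nc_iK(\cdot,t_i)\Big\|_\infty\le C_{p,r}\,\tau v^{1/q}\|\lambda\|_p\,\rho_{p,r}(n,h).\tag{4}$$

*For $p=1$ the integral condition in (3) is unnecessary and the constant is absolute.*

*(b) There are finite sets $X,T$, a measure $\mu$, a kernel $K\ge0$ of level dimension at most $h$ satisfying (3) with $\tau=v=1$, and a constant density $\lambda$ with $\|\lambda\|_p=1$, such that*

$$\Big\|f_\lambda-\sum_{i=1}^nc_iK(\cdot,t_i)\Big\|_\infty\ge c\,\rho_{p,r}(n,h)$$

*for all nodes and all real coefficients.*

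**Remarks.** The examples in (b) can be placed on $\mathbb R^d\times\mathbb R^d$ with Lebesgue measure. Replace the points by disjoint cubes of the appropriate volumes, and set $K$ and $\lambda$ equal to zero elsewhere. For $p>1$ and $r=q$, part (b) shows that the worst-case error does not tend to zero. Thus boundedness of the sections in $L^q$, although it makes $f_\lambda$ bounded, does not give a rate.

The proof of (a) rests on Proposition 5, which approximates a probability measure with errors that are smaller on sets of small measure. Its additive term $1/m$ must carry no logarithm if (4) is to be sharp. We obtain it by drawing a random sample of a carefully chosen size and halving it repeatedly.

The halving lemma follows Matoušek's chaining argument [18], with each chain stopped at the size of the set, as in Ezra [6].

**Lemma 3.** *Let $0<\beta<1/2$, let $\mathcal A$ be an $h$-class, and let $S$ have even length $N$. There is a subsequence $S'$ of length $N/2$ such that*

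$$|P_{S'}(A)-P_S(A)|\le C_\beta P_S(A)^\gamma(N/h)^{-a(\gamma)}$$

*for all $A\in\mathcal A$ and all $0\le\gamma\le\beta$.*

**Proof:** Identify sets with their traces on the index set $\{1,\dots,N\}$.

*Step 1: a partial coloring.* Let $I$ be a set of $l\ge32$ indices and let $z\in[-1,1]^I$. Let $k_1$ be the least integer with $2^{k_1}>l$. For $0\le k\le k_1$, choose a maximal family $\mathcal N_k$ of traces on $I$ whose pairwise symmetric differences have size greater than $2^{-k}l$. Then $\mathcal N_{k_1}$ contains every trace. For $k\ge1$, assign to each $B\in\mathcal N_k$ a parent $B'\in\mathcal N_{k-1}$ with $|B\triangle B'|\le2^{1-k}l$.

Let $\mathcal W_k$ consist of the vectors $1_B-1_{B'}$ for $B\in\mathcal N_k$ (if $k\ge1$), and the vectors $1_B$ for those $B\in\mathcal N_k$ with $|B|\le3\cdot2^{-k}l$. All have squared norm at most $3\cdot2^{-k}l$. Put

$$b_k=512\cdot2^kl^{-1/h},\qquad c_k=(32h\ln_+b_k)^{1/2}.$$

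Theorem 1(b) gives $|\mathcal W_k|\le2(32\cdot2^k)^h\le lb_k^h/128$. Hence

$$\sum_k|\mathcal W_k|e^{-c_k^2/16}\le\frac l{128}\sum_k\min(b_k^h,b_k^{-h})\le\frac l{48}.$$

Apply Theorem 1(d) with threshold $c_k$ on $\mathcal W_k$ and threshold $0$ on $1_I$. This is allowed because $l/48+1\le l/16$. The resulting $z'$ has the same coordinate sum as $z$.

Let $A$ be a nonempty trace on $I$, and choose $j$ with $2^{-j-1}l<|A|\le2^{-j}l$. Its ancestor in $\mathcal N_j$ has at most $3\cdot2^{-j}l$ elements. Thus $1_A$ is a sum of one vector from each $\mathcal W_k$, $j\le k\le k_1$, and

$$|\langle z'-z,1_A\rangle|\le C\sqrt h\,l^{\frac12-\frac1{2h}}\sum_{k\ge j}\Big(\frac{\ln_+b_k}{b_k}\Big)^{1/2}.$$

The last sum is at most $C_\beta\min(1,b_j^{-\beta})\le C_\beta b_j^{-\gamma}$. Since $b_j^{-1}\le|A|\,l^{-1+1/h}$,

$$|\langle z'-z,1_A\rangle|\le C_\beta\sqrt h\,|A|^\gamma\,l^{(1/2-\gamma)(1-1/h)}.\tag{5}$$

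*Step 2: a balanced coloring.* Start from $z=0$ and apply Step 1 repeatedly to the coordinates not yet equal to $\pm1$, until fewer than 32 remain. Each application at least halves $l$. The exponent of $l$ in (5) is at least $(1/2-\beta)/2$, so the errors sum geometrically.

The total coordinate sum is still zero and $N$ is even. The sum of the remaining coordinates is therefore an integer of the same parity as their number, and no larger in absolute value. Replace these coordinates by signs with the same sum. This changes the sum over a nonempty trace by at most 64.

We obtain $\chi\in\{\pm1\}^N$ with sum zero and

$$|\langle\chi,1_A\rangle|\le C_\beta\sqrt h\,|A|^\gamma N^{(1/2-\gamma)(1-1/h)}.$$

Let $S'$ consist of the points with $\chi_i=1$. Then $P_{S'}(A)-P_S(A)=\langle\chi,1_A\rangle/N$, and $\sqrt h\le h^{a(\gamma)}$ gives the result. ∎

The next lemma supplies the initial sample. Its first part is a relative deviation bound of the kind in [16]. Its second part uses the ghost sample method of [24].

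**Lemma 4.** *Let $0<\eta<1/2$, let $\mathcal A$ be an $h$-class, and let $P$ be a probability measure. If $N=Rh$ is an integer and $R\ge R_0(\eta)$, there is a sequence $S$ of length $N$ such that, for all $A\in\mathcal A$:*

*(i) $|P_S(A)-P(A)|\le C_\eta\,(P(A)+1/R)^{1/2-\eta}R^{-1/2}$;*

*(ii) if $P(A)\le R^{-1-\eta}$, then $A$ contains at most $7h/\eta$ terms of $S$.*

**Proof:** Draw the terms of $S$ independently from $P$. For integers $0\le k\le\log_2R$, let $Z_k$ be the supremum of $|P_S(A)-P(A)|$ over sets with $P(A)\le2^{-k}$. Theorem 1(c) with $u=1$ gives

$$\mathbb EZ_k\le C(k+1)2^{-k/2}R^{-1/2}.$$

Therefore $\mathbb E\sum_k2^{k(1/2-\eta)}Z_k\le C_\eta R^{-1/2}$. Every $A$ satisfies $P(A)\le2^{-k}\le2(P(A)+1/R)$ for one of these $k$. By Markov's inequality, (i) holds with probability at least $3/4$.

For (ii), extend $S$ by independent samples to total length $N'=\lceil hR^{1+\eta}\rceil$, and put $k=\lceil6h/\eta\rceil$. Let $\mathcal E$ be the event that some $A\in\mathcal A$ contains at least $k$ of the first $N$ terms and at most $2h$ of the others. A set violating (ii) contains at most $h$ of the added terms in expectation. Hence $\Pr(\mathcal E)\ge\frac12\Pr(\text{(ii) fails})$.

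Fix the $N'$ points and permute them at random. A trace of size $w$ can witness $\mathcal E$ only if at least $j=\max(k,w-2h)$ of its elements fall in the first $N$ positions. When $R^{\eta/2}\ge2$, this has probability at most

$$\binom wj\Big(\frac N{N'}\Big)^j\le2^{j+2h}R^{-\eta j}\le4^hR^{-3h}.$$

There are at most $4(2eR^2)^h$ traces, by Theorem 1(a). So (ii) fails with probability at most $8(8e/R)^h$, which is at most $1/4$ for $R\ge128$. ∎

Halving was used to construct relative approximations in [11]. Here we also use the fact that subsequences inherit property (ii).

**Proposition 5.** *Let $0\le\gamma<1/2$, let $\mathcal A$ be an $h$-class, and let $P$ be a probability measure. There is a sequence $S$ of length $n$ such that*

$$|P_S(A)-P(A)|\le C_\gamma\big(P(A)^\gamma m^{-a(\gamma)}+m^{-1}\big)\qquad(A\in\mathcal A).\tag{6}$$

**Proof:** Put

$$a=a(\gamma),\qquad\eta=\tfrac13(\tfrac12-\gamma)^2,\qquad\beta=\tfrac12-\eta>\gamma,\qquad\phi=m^{-1+2\eta}.$$

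We may assume $m\ge R_0(\eta)$, since (6) is otherwise trivial. Choose an integer $J\ge0$ such that $R=2^Jm$ satisfies $m^{2a}\le R\le2m^{2a}$. Take $S_J$ of length $2^Jn$ from Lemma 4. Apply Lemma 3 repeatedly to get subsequences $S_j$ of length $2^jn$, and set $S=S_0$.

Fix $A$, and write $y=P(A)+\phi$ and $y_j=P_{S_j}(A)+\phi$. Note that $1/R\le\phi$ and $\phi^{\beta-1}m^{-1/2}=m^{-2\eta^2}\le1$. Lemma 4(i) therefore gives $y_J\le Cy$. Lemma 3 with exponent $\beta$ gives

$$y_{j-1}\le y_j+Cy_j^\beta(2^jm)^{-1/2}\le(1+C2^{-j/2})\,y_j.$$

It follows that

$$y_j\le Cy\qquad(0\le j\le J).\tag{7}$$

There are three cases.

If $P(A)\ge\phi$, use (7), Lemma 4(i), and Lemma 3 with exponent $\gamma$:

$$|P_S(A)-P(A)|\le Cy^\beta R^{-1/2}+Cy^\gamma\sum_{j\ge1}(2^jm)^{-a}\le CP(A)^\gamma m^{-a}.$$

If $R^{-1-\eta}<P(A)<\phi$, then (7) bounds the error by $C\phi$. Since $h\ge2$,

$$a(1+2\gamma)\le\big(\tfrac34-\tfrac\gamma2\big)(1+2\gamma)=1-3\eta.$$

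Consequently $P(A)^\gamma m^{-a}\ge\frac12m^{-a(1+2\gamma)-2a\gamma\eta}\ge\phi/2$, and (6) follows.

If $P(A)\le R^{-1-\eta}$, then $P(A)\le1/m$, and Lemma 4(ii) gives $P_S(A)\le7/(\eta m)$. ∎

**Proposition 6.** *Let $|K|\le1$ have level dimension at most $h$, and let $0<W=\|\lambda\|_1<\infty$. For nodes $t_i$ with $\lambda(t_i)\ne0$, put*

$$\Delta=\Big\|f_\lambda-\frac Wn\sum_{i=1}^n\operatorname{sgn}(\lambda(t_i))K(\cdot,t_i)\Big\|_\infty.$$

*(a) The nodes can be chosen so that $\Delta\le CWm^{-a(0)}$.*

*(b) Suppose also that (3) holds with $\tau=v=1$, that $|\lambda|\le\delta$, and that $0\le\gamma<\min(1/2,1/r)$. Then they can be chosen so that*

$$\Delta\le C_{\gamma,r}\big(W^{1-\gamma}\delta^\gamma m^{-a(\gamma)}+W/m\big).$$

**Proof:** Restrict $T$ to $\{\lambda\ne0\}$ and let $dP=|\lambda|\,d\mu/W$. The intersections of the sets $L^\pm_{x,\alpha}$ with $\{\lambda>0\}$ and with $\{\lambda<0\}$ form an $h$-class. Take the nodes from Proposition 5. By (2), the error at $x$ is at most

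$$W\int_0^1\sum_A|P_S(A)-P(A)|\,d\alpha,$$

where the sum runs over the four sets belonging to $(x,\alpha)$. The choice $\gamma=0$ proves (a). In (b), Chebyshev's inequality gives $P(A)\le\delta\alpha^{-r}/W$. Insert this in (6) and use $\int_0^1\alpha^{-r\gamma}\,d\alpha<\infty$. ∎

**Proof of Theorem 2(a):** For $p=1$, apply Proposition 6(a) to $K/\tau$. For $r=q$, the zero approximation suffices. So assume $p>1$ and $r<q$.

Replacing $K,\mu,\lambda$ by $K/\tau,\mu/v,v\lambda$ and then rescaling $\lambda$, we may assume $\tau=v=\|\lambda\|_p=1$. We threshold $\lambda$ as in Stechkin's lemma for sequences (see [3]). For $V>0$,

$$\big\|\lambda1_{\{|\lambda|>V^{-1/p}\}}\big\|_1\le V^{1/q},\qquad\sup_x\int_{|\lambda|\le V^{-1/p}}|K(x,\cdot)\lambda|\,d\mu\le V^{1/q-1/r}.\tag{8}$$

The second estimate follows from Hölder's inequality with exponents $r$ and $r'>p$.

*Step 1: $p\ge2$ and $r=1$.* Put $\ell=\ln(em)/m\in[1/m,1]$ and $\delta=\ell^{1/p}$. By (8), discarding the set where $|\lambda|\le\delta$ costs at most $\delta$. The rest of $f_\lambda(x)$ equals $P(uK(x,\cdot))$, where

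$$dP=|\lambda|^p\,d\mu,\qquad u=\operatorname{sgn}(\lambda)|\lambda|^{1-p}1_{\{|\lambda|>\delta\}},\qquad|u|\le U:=\delta^{1-p}.$$

Let $S=(t_i)$ consist of $n$ independent samples from $P$, and take $c_i=u(t_i)/n$.

Let $Z_k$ be the supremum of $|(P_S-P)(u1_A)|$ over the level sets $A=L^\pm_{x,\alpha}$ with $\mu(A)\le2^k$. Since $p\ge2$, these sets satisfy

$$P(u^21_A)\le\delta^{2-p}2^k=2^k\ell\,U^2.$$

Apply Theorem 1(c) with $\theta=\min(1,2^k\ell)\ge1/m$. It gives $\mathbb EZ_k\le C2^{k/2}U\ell=C2^{k/2}\delta$.

Because $\mu(L^\pm_{x,\alpha})\le1/\alpha$, identity (2) yields

$$\mathbb E\sup_x|(P_S-P)(uK(x,\cdot))|\le\sum_{k\ge1}2^{1-k}\,\mathbb EZ_k\le C\delta.$$

Some sample therefore satisfies (4).

*Step 2: decomposition in the remaining cases.* Put $V_j=2^jm^{1/h}$, and let $J\ge0$ be least with $V_J\ge m^r$. Then $V_J\le2m^r$. Define

$$\lambda_0=\lambda1_{\{|\lambda|>V_0^{-1/p}\}},\qquad\lambda_j=\lambda1_{\{V_j^{-1/p}<|\lambda|\le V_{j-1}^{-1/p}\}}\quad(1\le j\le J).$$

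By (8), $\|\lambda_j\|_1\le V_j^{1/q}$, and discarding the rest of $\lambda$ costs at most $m^{r/q-1}$.

Allot $\lfloor\omega_jn\rfloor$ nodes to $\lambda_j$, where

$$\omega_0=\tfrac12,\qquad\omega_j=\tfrac18\big(j^{-2}+(J+1-j)^{-2}\big)\quad(1\le j\le J).$$

These fractions have sum less than one. If $\omega_jm\ge1$ and $\lambda_j\ne0$, approximate $f_{\lambda_j}$ by Proposition 6, using part (a) for $j=0$ and part (b) for $j\ge1$. Otherwise use zero, with error at most $\|\lambda_j\|_1\le V_j^{1/q}/(\omega_jm)$.

For any fixed $0\le\gamma<\min(1/2,1/r)$, the resulting errors satisfy

$$e_0\le CV_0^{1/q}m^{-a(0)}=Cm^{-a(1/q)},$$

$$e_j\le C\omega_j^{-1}\big(V_j^{1/q-\gamma}m^{-a(\gamma)}+V_j^{1/q}/m\big)\qquad(1\le j\le J).\tag{9}$$

*Step 3: summation.* We have $\omega_j^{-1}\le8\min(j^2,(J+1-j)^2)$. A nonconstant geometric sequence, summed against these factors, is therefore bounded by a constant times its largest term. In particular, the second terms in (9) contribute at most $CV_J^{1/q}/m\le Cm^{r/q-1}$.

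If $1<p<2$, choose $1/q<\gamma<\min(1/2,1/r)$. The first terms in (9) contribute at most

$$CV_0^{1/q-\gamma}m^{-a(\gamma)}=Cm^{-a(1/q)}.$$

Since $a(1/q)=\frac12+\frac1h(\frac1p-\frac12)$, this proves (4).

If $p\ge2$ and $r>1$, choose $\gamma=1/(2r)<1/2\le1/q$. The first terms contribute at most

$$CV_J^{1/q-\gamma}m^{-1/2}\le Cm^{r/q-1}.$$

In this case also $e_0\le Cm^{1/q-1}\le Cm^{r/q-1}$, so (4) holds again. ∎

For the lower bound we need a class of small sets that detects every signed measure. Hyperplanes over finite fields are classical examples in discrepancy theory (see [19]). We restrict them to a sparse random set and use Riesz products to obtain the right dependence on $h$. The final extraction by the Sauer–Shelah lemma is Elton's method [5].

**Lemma 7.** *Let $Q\ge2$ be a power of two, and let $N$ be an integer with $6Qh\ln Q\le N\le e^{-16}Q^h$. There are a set $T$ with $N/4<|T|\le N$ and a class $\mathcal A$ of subsets of $T$, of VC dimension at most $h$, whose members have size at most $2N/Q$, such that*

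$$\max_{A\in\mathcal A}\Big|\sum_{t\in A}z_t\Big|\ge\frac1{32}\sqrt{\frac{\ln(Q^h/N)}{QN}}\;\sum_{t\in T}|z_t|\qquad(z\in\mathbb R^T).\tag{10}$$

**Proof:** Put $M=Q^h$, $L=\ln(M/N)\ge16$, $\theta=1/Q$ and $\nu=\theta(1-\theta)\ge\theta/2$.

*Step 1: the sets.* Choose $(u_i,b_i)\in\mathbb F_Q^h\times\mathbb F_Q$, $1\le i\le N$, independently and uniformly. For $x\in\mathbb F_Q^h$ let

$$A_x=\{i:x\cdot u_i=b_i\},\qquad\xi_{x,i}=1_{A_x}(i)-\theta.$$

If a set of indices is shattered, some $x^0$ satisfies all its equations, and for each index $i$ in it some $x^i$ fails exactly the $i$th. Then $(x^i-x^0)\cdot u_j\ne0$ precisely when $i=j$. The corresponding $u_j$ are linearly independent, so the VC dimension is at most $h$.

For $x\ne x'$ we have $\Pr(i\in A_x)=\theta$ and $\Pr(i\in A_x\cap A_{x'})=\theta^2$. Thus the vectors $\xi_x$ are pairwise independent. Each has independent coordinates of mean zero and variance $\nu$. By Chernoff's inequality, all the $A_x$ have size at most $2\theta N$, except with probability at most $Me^{-\theta N/3}\le1/M\le1/4$.

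*Step 2: matching sign patterns.* Let $\beta=(L/(2\nu N))^{1/2}$. Then $\beta\le1$, because $\theta N\ge6\ln M$. For $y\in\{\pm1\}^N$ define

$$\pi_x=\prod_{i=1}^N(1+\beta y_i\xi_{x,i})>0,\qquad Z=\frac1M\sum_x\pi_x,\qquad D_i=\frac1M\sum_x\pi_xy_i\xi_{x,i}.$$

For fixed $y$ we have $\mathbb EZ=1$ and $\mathbb ED_i=\beta\nu$. Pairwise independence gives

$$\operatorname{Var}D_i\le\frac{4\nu(1+\beta^2\nu)^{N-1}}M\le\frac{4\nu e^{L/2}}M.$$

By Chebyshev's inequality,

$$\Pr(D_i<\beta\nu/2)\le32e^{-L/2}/L<1/800.$$

Let $E(y)=\{i:D_i<\beta\nu/2\}$, and call $y$ good if $|E(y)|\le N/100$ and $Z\le8$. By Markov's inequality, each $y$ is good with probability at least $3/4$. Averaging over $y$, we can fix a sample for which all $|A_x|\le2\theta N$ and at least $2^{N-1}$ sign vectors are good.

For good $y$, the convex combination $F^y=\sum_x\pi_x1_{A_x}/(MZ)$ satisfies

$$y_i(F^y_i-\theta)=\frac{D_i}Z\ge\kappa:=\frac{\beta\nu}{16}\ge\frac1{32}\sqrt{\frac L{QN}}\qquad(i\notin E(y)).\tag{11}$$

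*Step 3: extracting $T$.* The binary entropy bound gives

$$\sum_{i\le N/100}\binom Ni\le2^{0.081N},\qquad\sum_{i\le N/4}\binom Ni\le2^{0.812N}.$$

Hence there is a set $E$ such that the good vectors with $E(y)=E$ have at least $2^{0.909N-1}$ distinct restrictions to the complement of $E$. This exceeds $2^{0.812N}$, since $N>16$. By Theorem 1(a), these vectors realize every sign pattern on some set $T$ disjoint from $E$, with $|T|>N/4$.

Let $\mathcal A=\{A_x\cap T\}$. Given $z\in\mathbb R^T$, choose two of these vectors $y,y'$ with $y_iz_i=|z_i|$ and $y_i'=-y_i$ on $T$. By (11),

$$\sum_{i\in T}z_i(F_i^y-F_i^{y'})\ge2\kappa\sum_{i\in T}|z_i|.$$

By convexity, the left side is at most twice the maximum in (10). ∎

**Proof of Theorem 2(b):** It suffices to give an example for each of the two terms of $\rho_{p,r}$. In both examples $\mu$ is uniform on a finite set $T$ with $|T|\ge2n$. We write $V=\mu(T)$ and take $\lambda=V^{-1/p}$.

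Consider any $n$-term approximation, with set of nodes $I$ and uniform error $\epsilon$. Its error at $x$ is $\sum_tK(x,t)z_t$, where $z_t=V^{1/q}/|T|$ for $t\notin I$. Thus

$$\sum_{t\notin I}z_t\ge\tfrac12V^{1/q}.\tag{12}$$

*Step 1: the first term.* Take $V=m^r$ and $|T|\ge\max(2n,hV)$. Let the sections $K(x,\cdot)$ be the constant $1/m$ and the indicators of all sets with at most $h-1$ elements. Then (3) holds with $\tau=v=1$. On any $h+1$ points no level set has a trace of size $h$, so the level dimension is at most $h$.

The constant section gives $|\sum_Tz_t|\le m\epsilon$. Splitting $I$ into at most $\lceil n/(h-1)\rceil\le3m$ sets of size at most $h-1$ gives $|\sum_Iz_t|\le3m\epsilon$. With (12), this yields

$$\epsilon\ge\tfrac18m^{r/q-1}.$$

Since $\rho_{p,r}\le2$, this example also settles all $m$ below any absolute constant. From now on, assume that $m$ is large.

*Step 2: the second term.* Put $N=8n$, so that $N^{1/h}\le4m^{1/h}\le4\sqrt m$. For $Q$ to be chosen, take $T$ and $\mathcal A$ from Lemma 7. Give each point mass $Q/(2N)$, and let the sections of $K$ be the indicators of the members of $\mathcal A$. Then (3) holds with $\tau=v=1$ for every $r$, and $V\ge Q/8$.

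The level sets are the members of $\mathcal A$ and the empty set. The dimension argument in Lemma 7, applied to $h+1$ points, uses only nonempty traces. So the level dimension is at most $h$. By (10) and (12),

$$\epsilon\ge c\,Q^{1/q-1/2}\sqrt{\frac{\ln(Q^h/N)}n}.\tag{13}$$

If $p<2$, choose a power of two with $e^8N^{1/h}\le Q<2e^8N^{1/h}$. Then $\ln(Q^h/N)\ge8h\ge16$. Also $Q\le8e^8\sqrt m$, so $6Qh\ln Q\le N$ for large $m$. Lemma 7 applies, and (13) gives

$$\epsilon\ge c\,m^{-\frac12-\frac1h\left(\frac1p-\frac12\right)}.$$

If $p\ge2$, choose a power of two with $m/(2\ln m)<Q\le m/\ln m$. Then $6Qh\ln Q\le N$, and for large $m$

$$\ln(Q^h/N)\ge h\ln\frac{\sqrt m}{8\ln m}\ge\frac h4\ln m\ge16.$$

Lemma 7 applies, and (13) gives $\epsilon\ge c\,(\ln m/m)^{1/p}$. ∎

The logarithm for $p\ge2$ reflects the same obstruction as the lower bound for $\epsilon$-nets of Komlós, Pach and Woeginger [14].

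We now return to (1), keeping both its weighted norm and the form of the approximating sum used in [15].

**Corollary 8.** *Let $g,k>0$, $g\in L^q(\mu)$ and $|K(x,t)|\le\tau g(t)k(x)$. Suppose that $K/(gk)$ has level dimension at most $h$. For every $\lambda\in L^p(\mu)$ there are nodes $t_1,\dots,t_n$ such that*

$$\sup_x\frac1{k(x)}\Big|f_\lambda(x)-\frac{\|\lambda g\|_1}n\sum_{i=1}^n\operatorname{sgn}(\lambda(t_i))\frac{K(x,t_i)}{g(t_i)}\Big|\le C\tau\|g\|_q\|\lambda\|_p\Big(\frac hn\Big)^{\frac12+\frac1{2h}}.$$

*For every $p$ and all $n\ge h\ge2$, this is optimal up to the absolute constant, even if arbitrary coefficients are allowed.*

**Proof:** Apply Proposition 6(a) to the kernel $K/(\tau gk)$ and the density $\lambda g$, and use Hölder's inequality. For optimality, take the example of Theorem 2(b) for $p=1$, with $g=k=1$. Its density is constant, so $\|g\|_q\|\lambda\|_p=\|\lambda\|_1=1$ for every $p$. ∎

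To apply Theorem 2 to Sobolev spaces, let $\Gamma_s$, $s>0$, be the probability measure

$$d\Gamma_s(\sigma)=\frac{\sigma^{s/2-1}e^{-\sigma/(4\pi)}}{(4\pi)^{s/2}\,\Gamma(s/2)}\,d\sigma\qquad(\sigma>0).$$

**Definition 4** ([23, Chapter V]). *The Bessel kernel is*

$$G_s(x)=\int_0^\infty\sigma^{-d/2}e^{-\pi|x|^2/\sigma}\,d\Gamma_s(\sigma).\tag{14}$$

*The space $\mathcal L_s^p(\mathbb R^d)$ consists of the functions $f=G_s*\lambda$ with $\lambda\in L^p(\mathbb R^d)$. Its norm is $\|f\|_{\mathcal L_s^p}=\|\lambda\|_p$.*

We shall use Dudley's bound [4, Theorem 4.2.1]: if $\psi$ ranges over a $D$-dimensional space of functions and $\psi_0$ is fixed, the sets $\{\psi\ge\psi_0\}$ have VC dimension at most $D$.

The next result is an unweighted counterpart of [15, Corollary 3].

**Corollary 9.** *Let $1\le p<\infty$, $s>d$ and $n\ge d+1$. For every $f\in\mathcal L_s^p(\mathbb R^d)$ there are centers $t_i\in\mathbb R^d$ and coefficients $c_i$ such that*

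$$\Big\|f-\sum_{i=1}^nc_iG_s(\cdot-t_i)\Big\|_\infty\le C_p\,G_s(0)^{1/p}\,\|f\|_{\mathcal L_s^p}\,\rho_{p,1}(n,d+1).$$

**Proof:** By (14), $G_s$ is positive, continuous and radially decreasing, with integral one. The nonempty level sets of $K(x,t)=G_s(x-t)$ are therefore closed balls. Every level set has the form $\{\psi(t)\ge|t|^2\}$ with $\psi$ affine, so we may take $h=d+1$. Apply Theorem 2(a) with $r=1$, $\tau=G_s(0)$ and $v=1/\tau$. ∎

## 4. Applications

Following [8, 15], we use (14) to write a Sobolev function as a superposition of Gaussians. Corollary 4 of [15] assumes $s>d+2-2/p$ and multiplies the error by $e^{-\pi|x|^2}$. With a suitable measure on the centers and variances, Theorem 2 removes this weight and requires only $s>d/p$.

**Corollary 10.** *Let $1\le p<\infty$, $s>d/p$ and $n\ge d+2$. For every $f\in\mathcal L_s^p(\mathbb R^d)$ there are $t_i\in\mathbb R^d$, $\sigma_i>0$ and $c_i\in\mathbb R$ such that*

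$$\sup_{x\in\mathbb R^d}\Big|f(x)-\sum_{i=1}^nc_ie^{-\pi|x-t_i|^2/\sigma_i}\Big|\le C_p\,B\,\|f\|_{\mathcal L_s^p}\,\rho_{p,1}(n,d+2),$$

*where*

$$B=(4\pi)^{-d/(2p)}\,\frac{\Gamma\big((s-d/p)/2\big)}{\Gamma(s/2)}.$$

**Proof:** Write $f=G_s*\lambda$. On $T=\mathbb R^d\times(0,\infty)$ put

$$K(x;t,\sigma)=e^{-\pi|x-t|^2/\sigma},\qquad d\mu=\sigma^{-d/2}\,dt\,d\Gamma_{s-d/p}(\sigma),\qquad\Lambda(t,\sigma)=B\sigma^{d/(2p)}\lambda(t).$$

Then $0<K\le1$ and $\int K(x;\cdot)\,d\mu=1$. Also $\|\Lambda\|_{L^p(\mu)}=B\|\lambda\|_p$. Since $d\Gamma_s=B\sigma^{d/(2p)}\,d\Gamma_{s-d/p}$, formula (14) and Fubini's theorem give $f(x)=\int K(x;\cdot)\Lambda\,d\mu$.

The nonempty level sets are $\{|x-t|^2\le b\sigma\}$ with $b\ge0$. Every level set thus has the form $\{\psi(t,\sigma)\ge|t|^2\}$ with $\psi$ affine, and the level dimension is at most $d+2$. Apply Theorem 2(a) with $r=\tau=v=1$. ∎

The range of $s$ cannot be enlarged, because $\mathcal L_s^p(\mathbb R^d)$ contains unbounded functions when $s\le d/p$. For $s\ge d/p+3$ we have $B\le1$. In particular, for $p=2$ and $s\ge d/2+3$, the error on all of $\mathbb R^d$ is at most

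$$C\|f\|_{\mathcal L_s^2}\sqrt{\frac{d+2}n\ln\frac{en}{d+2}},$$

with an absolute constant $C$.

Theorem 2 requires no smoothness of the kernel. Our last application replaces an $L^p$ density, whose total mass may be infinite, by finitely many point masses.

**Corollary 11.** *Let $1\le p<\infty$, $\lambda\in L^p(\mathbb R^d)$ and $n\ge2d$. There are points $t_1,\dots,t_n$ and coefficients $c_i$ such that*

$$\Big|\int_A\lambda\,dt-\sum_{t_i\in A}c_i\Big|\le C_p\|\lambda\|_p\,\rho_{p,1}(n,2d)$$

*for every closed axis-parallel box $A$ of volume at most one.*

**Proof:** Boxes have VC dimension at most $2d$. Apply Theorem 2(a) to $K(A,t)=1_A(t)$ with $r=\tau=v=1$. ∎

For $p\ge2$ the power of $n$ in Corollary 11 is optimal. If $\lambda$ equals $(2n)^{-1/p}$ on $2n$ disjoint unit cubes and vanishes elsewhere, some cube contains no node, and the error on it is $(2n)^{-1/p}$.

## 5. Conclusion

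Theorem 2 determines the worst-case uniform error in terms of the level dimension and the integrability of the kernel and the density. Its lower bound concerns the whole class of kernels. We do not claim that the rates in Corollaries 9 and 10 are optimal for those particular kernels, since smoothness can give faster rates at the cost of constants depending on $d$ (compare [10, 21]).

One question about definitions remains. In the sense of [15], our extremal kernels have VC dimension at most $h+1$. For kernels of VC dimension at most $h\ge3$ in that sense, the worst-case error therefore lies between $c\,\rho_{p,r}(n,h-1)$ and $C_{p,r}\,\rho_{p,r}(n,h)$. These have the same order when $p\ge2$. For $1<p<2$ we do not know whether the stronger hypothesis permits a slightly better exponent.
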